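\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\lH}{\underline{H}}
\newcommand{\uH}{\overline{H}}
\newcommand{\D}{\mathcal{D}}

\title{\bf Equilibria of the Adversarial LQG Game\\ for Arbitrary Horizons and Vector States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deception attack on linear quadratic Gaussian control is studied in the dynamic cheap talk game of Li, D\'an, and Liu. The adversary multiplies the state by a gain from an interval and adds noise, subject to a lower bound on the mutual information, and reveals its parameters after each stage. The agent's action is affine in the observation. For scalar plants and nondegenerate gain intervals that exclude zero, subgame perfect equilibria were known only up to two stages. They are shown to exist for every horizon when both players may randomize. Under an explicit inequality on the parameters, the equilibrium is essentially unique, the agent plays a pure informative strategy, and the adversary mixes the two extreme gains. For three stages a threshold is found beyond which, apart from at most three exceptional values, the agent has to randomize at some beliefs. For vector states and symmetric gain matrices, the value is given by a deterministic rank-one recursion, and the average cost of a time-invariant plant is bounded if and only if the plant is open-loop stable.
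\end{abstract}

\section{INTRODUCTION}
Control policies can be misled by small manipulations of their observations~\cite{huang}. To understand how far an agent can adapt to such attacks, Li, D\'an, and Liu~\cite{ldl} introduced the adversarial linear quadratic Gaussian (ALQG) game. In each of $N$ stages an adversary multiplies a scalar state by a gain in $[\varepsilon',\varepsilon]$ and adds Gaussian noise, but has to convey a minimum amount of information. They found subgame perfect equilibria (SPEs) for all $N$ when $\varepsilon'=\varepsilon\neq0$ and when $\varepsilon'<0<\varepsilon$, and showed that there is none when an endpoint is zero and $N\ge2$.

In the remaining case the adversary can change the size of the gain but not its sign. This case contains every small interval around the nominal gain $1$. It was solved in~\cite[Theorem~6]{ldl} for $N=2$. The extension to $N\geq3$ was left open, because the value function does not separate into a mean term and a variance term~\cite[Remark~4]{ldl}. Vector states were left open as well.

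This paper addresses both questions. As in~\cite{ldl}, the agent's action is affine in the current observation, and the adversary's parameters are revealed after each stage. There are three contributions. First, we complete the existence criterion for the scalar game in behavioral strategies, and give its counterpart for vector states, where necessity requires a rank condition (Theorem~\ref{th:exist}). Second, we describe the scalar equilibria for gains of one sign. Under an explicit inequality, the two-stage structure persists for every horizon (Theorem~\ref{th:struct}), and also in the stationary regime if the information bound allows a finite average cost (Theorem~\ref{th:stat}). Some such inequality is needed, since already for $N=3$ the agent may have to randomize (Theorem~\ref{th:three}). Third, we determine the value for vector states and symmetric gain matrices (Theorem~\ref{th:vec}). There, no bound on the mutual information protects an unstable time-invariant plant (Corollary~\ref{cor:vec}).

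Section~\ref{sec:rel} discusses related work and Section~\ref{sec:model} defines the game. The results are stated in Section~\ref{sec:eq} and illustrated in Section~\ref{sec:num}. Section~\ref{sec:con} concludes, and the longer proofs are in the appendix.

{\bf Notation:} Capital letters $S,\hat S,A,\Pi$ denote the random versions of $s,\hat s,a,\pi$. We write $\mathcal N(\cdot,\cdot)$ for a Gaussian law, $\preceq$ for the semidefinite order, and $\dagger$ for the pseudoinverse. For a function $W(\mu,\nu)$, primes are derivatives in $\mu$. Other partial derivatives are written as subscripts.

\section{RELATED WORK}\label{sec:rel}
Closest to this paper is~\cite{ldl}. From it we take the model, the two-stage solution, and the idea that a zero-mean random gain makes the observation useless to an affine agent. We know of no later result on its open cases. That paper concludes that a pure agent strategy is enough whenever an equilibrium exists. Theorem~\ref{th:three} shows that this does not carry over to three stages with gains of one sign.

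Cheap talk goes back to~\cite{cs}. Dynamic quadratic signaling games were studied in~\cite{syg,sab}, and a zero-sum linear quadratic game with deception attacks in~\cite{hb}. Control under random observation gains with a given law was studied in~\cite{dprz}, where nonlinear controllers outperform linear ones. We treat the affine form as a rule of the game and make no claim about other controllers. A cooperative counterpart of our vector problem is~\cite{tem}, where the sensor is designed to minimize an information flow. It also reduces to a choice of posterior covariances, and it recovers the finite data rate that stabilizes an unstable plant~\cite{ne}.

Our existence proof is the usual backward induction for stochastic games~\cite{shapley}, and our formula for the second derivative of the value is standard sensitivity analysis~\cite{fiacco}. The main new step is Lemma~\ref{lem:inv}, which replaces a closed form of the value function by two differential inequalities that dynamic programming preserves.

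\section{ADVERSARIAL LQG CONTROL PROBLEM}\label{sec:model}
For $1\le i\le N$, the state $s_i\in\mathbb R^n$, the manipulated state $\hat s_i$, and the action $a_i$ satisfy
\begin{equation}
s_{i+1}=\alpha_is_i+\beta_ia_i+z_i,\qquad \hat s_i=\pi_is_i+c_i,\qquad a_i=\kappa_i\hat s_i+\rho_i .
\end{equation}
The initial state has law $\mathcal N(\mu_1,\Sigma_1)$, and $z_i$ and $c_i$ are drawn independently from $\mathcal N(0,\Omega_i)$ and $\mathcal N(0,\Delta_i)$. The stage cost, which is the negative of the reward in~\cite{ldl}, is $s_i^\top\theta_is_i+a_i^\top\phi_ia_i$. The matrices $\Sigma_1,\Omega_i,\theta_i,\phi_i$ are positive definite. For $n=1$ the action is scalar, $\alpha_i\beta_i\neq0$, and we write $\nu_i,\omega_i^2,\delta_i^2$ for $\Sigma_i,\Omega_i,\Delta_i$. This is the model of~\cite{ldl}.

\subsection{LQG Recapitulation}
Let $P_{N+1}=0$ and
\begin{equation}
K_i=(\phi_i+\beta_i^\top P_{i+1}\beta_i)^{-1}\beta_i^\top P_{i+1}\alpha_i,\quad
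\gamma_i=\alpha_i^\top P_{i+1}\beta_iK_i,\quad
P_i=\theta_i+\alpha_i^\top P_{i+1}\alpha_i-\gamma_i .
\end{equation}
With exact observations the optimal action is $-K_is_i$. The matrix $\gamma_i\succeq0$ weights the error of the agent's state estimate.

\subsection{Adversarial Model}
Fix $\lambda>1$ and $\varepsilon'\le\varepsilon$, not both zero, and put $q=1-1/\lambda$. Let $b_i=\mathcal N(\mu_i,\Sigma_i)$ be the agent's belief about $S_i$ at the start of stage $i$. The adversary chooses a symmetric $\pi_i$ and $\Delta_i\succeq0$ with
\begin{equation}\label{eq:con}
\varepsilon'I\preceq\pi_i\preceq\varepsilon I,\qquad \det\Sigma_i^+\le\lambda^{-1}\det\Sigma_i,
\end{equation}
where $\Sigma_i^+=\Sigma_i-\Sigma_i\pi_i(\pi_i\Sigma_i\pi_i+\Delta_i)^\dagger\pi_i\Sigma_i$ is the posterior covariance. The second constraint says that, for the chosen parameters, the mutual information of $S_i$ and $\hat S_i$ is at least $\frac12\log\lambda$. It excludes $\pi_i=0$. The parameters are revealed after the agent has acted, so $b_{i+1}$ is Gaussian with $\Sigma_{i+1}=\alpha_i\Sigma_i^+\alpha_i^\top+\Omega_i$.

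\subsection{Adversarial LQG Control Game}
In each stage the adversary draws $(\pi_i,\Delta_i)$ and the agent draws $(\kappa_i,\rho_i)$, independently, from laws that depend measurably on the public history. The adversary's law must give $\Delta_i$ a finite mean, which is automatic for $n=1$. A strategy is \emph{pure} if its laws are point masses. The agent minimizes the expected total cost and the adversary maximizes it.

An SPE is a pair of strategies that depend only on the stage and the belief, and that form a saddle point from every stage and every belief. In~\cite{ldl} the agent is restricted to pure strategies. Randomizing does not improve a best response, so the equilibria of~\cite{ldl} are exactly the SPEs in which the agent's strategy is pure.

\section{EQUILIBRIUM ANALYSIS}\label{sec:eq}
We first settle existence. We then describe the scalar equilibria for gains of one sign, and finally turn to vector states.

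\subsection{Value Function and Existence}
Let $W_i(b_i)$ be the value of the subgame that starts in stage $i$, with $W_{N+1}=0$. The \emph{stage game} has as its payoff the expected stage cost plus $EW_{i+1}(b_{i+1})$. By backward induction, a pair of strategies is an SPE if and only if it prescribes a saddle point of every stage game.

\begin{theorem}\label{th:exist}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] For $n=1$, an SPE exists if and only if $\varepsilon'\varepsilon\ne0$.
\item[(ii)] For $n\ge2$, an SPE exists if $\varepsilon'\varepsilon<0$. This condition is also necessary when $\gamma_{N-1}\succ0$, in particular when $\alpha_{N-1}$ and $\beta_{N-1}$ are invertible.
\end{enumerate}
\end{theorem}

The new case of (i) is $\varepsilon'\varepsilon>0$ with $\varepsilon'<\varepsilon$ and $N\ge3$. The proof is given in Appendices~\ref{ap:exist} and~\ref{ap:vec}.

\subsection{Equilibria for Gains of One Sign}\label{sec:one}
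In this subsection $n=1$, and $0<\varepsilon'<\varepsilon$ or $\varepsilon'<\varepsilon<0$. Define
\begin{equation}
e=\frac{\varepsilon-\varepsilon'}{|\varepsilon+\varepsilon'|}\in(0,1),\qquad
\chi=\max\{e,\lambda^{-1/4}\},\qquad r_i=\frac{\phi_i}{\beta_i^2},\qquad
\Gamma_i=q^2e^2(1-e^2)\gamma_i .
\end{equation}
We call an adversarial strategy \emph{extremal} if it uses only the gains $\varepsilon'$ and $\varepsilon$, each with the largest feasible variance $\delta_i^2=\pi_i^2\nu_i/(\lambda-1)$.

\begin{theorem}\label{th:struct}
Let $N\ge2$, and assume that
\begin{equation}\label{eq:cond}
\Gamma_i\le\frac{\chi}{30}\,\theta_i\qquad\text{for }2\le i\le N-1 .
\end{equation}
Then the SPE is unique, apart from the adversary's move in stage $N$, which has no effect. In every stage $i<N$ and at every belief, the agent's strategy is pure, the adversary's strategy is extremal, and
\begin{equation}\label{eq:shape}
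\kappa_i=-c\,\frac{2K_i}{\varepsilon+\varepsilon'}\,\frac{q\nu_i}{\nu_i+qe^2\mu_i^2},\qquad
\frac{\Pr(\Pi_i=\varepsilon)}{\Pr(\Pi_i=\varepsilon')}=c'\,\frac{\varepsilon'}{\varepsilon},
\end{equation}
with factors $c\in[\frac45,\frac54]$ and $c'\in[\frac78,\frac87]$ that depend on the stage and the belief. In particular $\kappa_i\neq0$, so the equilibrium is informative.
\end{theorem}

For $N=2$ condition~\eqref{eq:cond} is empty, and $c=c'=1$ by~\cite[Theorem~6]{ldl}. The next theorem shows that the condition cannot be dropped for $N=3$.

\begin{theorem}\label{th:three}
Let $N=3$ and $F=\Gamma_2-4(r_1+P_2)$.
\begin{enumerate}
\item[(i)] If $F\le0$, the agent's SPE strategy is unique and pure, and the adversary has an extremal SPE strategy.
\item[(ii)] If $F>0$ and
\begin{equation}\label{eq:gen}
(F-2r_1)\big((r_1+P_2)F^2-r_1\Gamma_2(F-r_1)\big)\ne0,
\end{equation}
then there is a nonempty open set of initial beliefs at which the agent randomizes in every SPE. Hence no SPE has a pure agent strategy.
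\end{enumerate}
For given $r_1$ and $P_2$, condition~\eqref{eq:gen} excludes at most three values of $\Gamma_2$.
\end{theorem}

The proofs of Theorems~\ref{th:struct} and~\ref{th:three} are given in Appendices~\ref{ap:struct} and~\ref{ap:three}.

\begin{remark}
The two theorems have the following consequences.
\begin{itemize}
\item For any plant, \eqref{eq:cond} holds if the gain interval is narrow enough ($e\to0$), if it is wide enough ($e\to1$), or if $\lambda$ is close enough to $1$.
\item Take time-invariant coefficients, $N=3$, and $\phi\to0$. Then $r_1+P_2\to\theta$, and \eqref{eq:gen} eventually holds if the limit of $F$ is positive. So for no $e$ and $\lambda$ can the factor $\chi/30$ in \eqref{eq:cond} be replaced by a number above $4$. The condition is thus sharp up to a factor $120\lambda^{1/4}$.
\item For time-invariant coefficients and $N=3$ we have $\Gamma_2\le\alpha^2\theta/4$ and $P_2\ge\theta$. A pure agent strategy therefore suffices whenever $|\alpha|\le4$. Taking $e^2=\frac12$, $\lambda\to\infty$, and $\phi\to0$ shows that $4$ cannot be increased.
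\end{itemize}
\end{remark}

{\bf Time-invariant system:} Let the coefficients be independent of $i$, and let $P>0$ solve $P=\theta+\alpha^2rP/(r+P)$. Define $K,\gamma,\Gamma$ with $P$ in place of $P_{i+1}$. Since $P_{i+1}\le P$, we have $\Gamma_i\le\Gamma$. Thus the single inequality $\Gamma\le\chi\theta/30$ gives \eqref{eq:cond} for all horizons. If $\lambda\le\alpha^2$, the largest noise gives $\nu_i\ge(i-1)\omega^2$ and the average cost diverges. For $\lambda>\alpha^2$ we have the following result, proved in Appendix~\ref{ap:stat}.

\begin{theorem}\label{th:stat}
Let $\lambda>\alpha^2$ and $\Gamma\le\chi\theta/30$. Consider the infinite-horizon game whose payoff is the upper limit of the expected average cost. It has a stationary SPE with a pure agent strategy and an extremal adversarial strategy, which satisfy \eqref{eq:shape} with $K_i=K$. Its value does not depend on the initial belief and equals $\lim_{N\to\infty}W_1(b_1)/N$.
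\end{theorem}

\subsection{Equilibria for Vector States}
For $y\ne0$ let $\Lambda_y(\Sigma)=\Sigma-q\,\Sigma yy^\top\Sigma/(y^\top\Sigma y)$. This is the posterior covariance when all of the required information is spent on $y^\top S$. Let $U_{N+1}=0$ and
\begin{equation}\label{eq:U}
U_i(\Sigma)=\tr(\gamma_i\Sigma)+\max_{|y|=1}U_{i+1}\big(\alpha_i\Lambda_y(\Sigma)\alpha_i^\top+\Omega_i\big).
\end{equation}

\begin{theorem}\label{th:vec}
Let $n\ge2$. Every subgame has a value, which does not depend on the gain interval:
\begin{equation}\label{eq:vec}
W_i(b_i)=\mu_i^\top P_i\mu_i+\tr(P_i\Sigma_i)+\sum_{j=i}^{N}\tr(P_{j+1}\Omega_j)+U_i(\Sigma_i).
\end{equation}
The babbling strategy $(\kappa_i,\rho_i)=(0,-K_i\mu_i)$ guarantees this value. If $\varepsilon'<0<\varepsilon$, it forms an SPE with the adversarial strategy
\begin{equation}\label{eq:rank}
\pi_i=t\,yy^\top,\qquad \Delta_i=\frac{t^2\,y^\top\Sigma_iy}{\lambda-1}\,yy^\top,
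\end{equation}
where $y$ attains the maximum in \eqref{eq:U} and $t\in\{\varepsilon',\varepsilon\}$ is random with mean zero.
\end{theorem}

The proof is given in Appendix~\ref{ap:vec}. The scalar threshold $\lambda>\alpha^2$ of~\cite{ldl} has no analogue here.

\begin{corollary}\label{cor:vec}
Let $n\ge2$ and let the system be time-invariant. For every $\lambda>1$, the average cost $W_1(b_1)/N$ is bounded in $N$ if and only if the spectral radius of $\alpha$ is below $1$.
\end{corollary}

\begin{proof}
If the spectral radius is below $1$, the zero action has bounded average cost. Otherwise let $\alpha^\top f=\zeta f$ with $|\zeta|\ge1$ and $f\ne0$, where $f$ is real if $\zeta$ is. Put $f_i=\operatorname{Re}(\zeta^{-i}f)$. Then $\alpha^\top f_{i+1}=f_i$. Moreover $|\zeta|^i|f_i|$ lies between two positive constants, because the real and imaginary parts of $f$ are independent when $\zeta$ is not real.

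By Theorem~\ref{th:vec} we may assume $\varepsilon'<0<\varepsilon$. Let the adversary use \eqref{eq:rank} with a unit vector $y\perp\Sigma_if_i$. Then $f_{i+1}^\top\Sigma_{i+1}f_{i+1}=f_i^\top\Sigma_if_i+f_{i+1}^\top\Omega f_{i+1}$, so $\|\Sigma_i\|$ grows at least linearly. The expected cost of stage $i$ is at least $\tr(\theta\Sigma_i)$.
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:num}
We evaluate the conditions for two time-invariant scalar plants. The first is the example of~\cite{ldl}, with $\alpha=-0.5$, $\beta=-1.5$, $\theta=2$, and $\phi=1$. Here $P\approx2.092$ and $\gamma\approx0.431$. For $\lambda\le2$ and any interval of one sign, $\Gamma\le\gamma/16<0.027$ and $\chi\theta/30>0.056$. Theorem~\ref{th:struct} thus applies for every horizon, and so does Theorem~\ref{th:stat}.

The second has $\alpha=6$, $\beta=\theta=1$, $\phi=0.01$, $\lambda=100$, $[\varepsilon',\varepsilon]=[1,5]$, and $N=3$. Here $\Gamma_2\approx8.63$ and $4(r_1+P_2)\approx5.47$, and both factors in \eqref{eq:gen} are positive. The agent has to randomize at some beliefs, although $\lambda>\alpha^2$.

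\section{CONCLUSION}\label{sec:con}
The scalar ALQG game with gains of one sign has an SPE for every horizon when both players may randomize. Under \eqref{eq:cond} this SPE keeps the form of the two-stage solution, while in general a pure agent strategy need not suffice. For vector states, an affine agent cannot guarantee more than it gets by babbling. The form of the scalar equilibria for $N\ge4$ outside \eqref{eq:cond} remains open, as do the exceptional values in Theorem~\ref{th:three} and the game in which the adversary's parameters stay hidden.

\section*{APPENDIX}
\setcounter{subsection}{0}
We use three classical facts. A zero-sum game with compact metric action sets and a continuous payoff has a saddle point in mixed strategies~\cite{glick}. An upper hemicontinuous correspondence between Polish spaces with nonempty compact values has a Borel selection~\cite{krn}. A continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point~\cite{tych}.

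\subsection{The Scalar Stage Game and Proof of Theorem~\ref{th:exist}(i)}\label{ap:exist}
Let $\varepsilon'\varepsilon>0$ and drop the stage index. By rescaling the action and the observation, we may assume that $\beta=1$, that the action has weight $r$, and that $\pi\in[\pi_-,\pi_+]$ with $\pi_\pm=1\pm e$. We describe the noise by $x=\pi^2\nu/(\pi^2\nu+\delta^2)$, so that the information constraint becomes $x\in[q,1]$. Put $k=\kappa\pi$. For a standard Gaussian $G$, the observation is $\pi Y$ with $Y=\mu+\sqrt{\nu/x}\,G$, and the action is $A=kY+\rho$. The next belief has mean and variance
\[
\tilde\mu=\alpha(\mu+\sqrt{\nu x}\,G)+A=(\alpha+k)\mu+\rho+\sqrt{\nu x}\,(\alpha+k/x)G,\qquad \tilde\nu=\alpha^2\nu(1-x)+\omega^2 .
\]
For a continuation cost $W$, let $v(\mu,\nu)$ be the value of the game with payoff
\[
\Psi(k,\rho,x)=E_G\big[rA^2+W(\tilde\mu,\tilde\nu)\big],
\]
and put $TW=\theta(\mu^2+\nu)+v$. Then $W_i=TW_{i+1}$.

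\begin{proof}[Proof of Theorem~\ref{th:exist}(i)]
Let $\varepsilon'\varepsilon>0$. Suppose that $W$ is continuous, bounded below, and at most a constant times $1+\mu^2+\nu$. Then $\Psi$ is jointly continuous in the actions and the belief. The action $(\kappa,\rho)=(0,0)$ costs at most a constant times $1+\mu^2+\nu$, while
\begin{equation}\label{eq:coer}
\Psi\ge r\big[(\kappa\pi\mu+\rho)^2+\kappa^2\pi^2\nu\big]+\inf W .
\end{equation}
Since $\pi\ge\pi_->0$, all actions outside a ball are strictly dominated by $(0,0)$, and the ball can be chosen locally independent of the belief. The stage game therefore has a saddle point, $v$ is continuous, and the sets of optimal mixed strategies are compact and upper hemicontinuous in the belief. So they have Borel selections, and $TW$ has the properties assumed of $W$. Backward induction gives an SPE.

The case $\varepsilon'\varepsilon<0$ is~\cite[Theorem~3]{ldl}. The case $\varepsilon'\varepsilon=0$ is~\cite[Theorem~5]{ldl} for pure agent strategies, and randomization changes nothing. Indeed, the gain now ranges over $(0,2]$. In stage $N-1$ the payoff is a strictly convex quadratic in $(k,\rho)$, so the agent's best response is pure. It has $\kappa\ne0$, because $\Cov(S,\hat S)=\nu E\Pi\neq0$. By strict convexity, a best response of the adversary can then use only $\pi=2$, and by \eqref{eq:px} below only $x=q$. The agent's optimality gives $\Psi_k=0$ there. So $\pi=2$ strictly minimizes $\Psi$, a contradiction.
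\end{proof}

Let $\mathcal W$ be the class of functions on $\mathbb R\times(0,\infty)$ for which $W,W',W'',W_\nu$ are continuous, $W''$ and $W_\nu$ are bounded, $W$ is bounded below, and
\begin{equation}\label{eq:heat}
W_\nu\ge W''/2 .
\end{equation}
For $W\in\mathcal W$ put $w=\frac12E_GW''(\tilde\mu,\tilde\nu)$. Gaussian integration by parts gives
\begin{align}
\Psi_x&=-\nu\big[(r+w)k^2/x^2+\alpha^2(E_GW_\nu-w)\big],\label{eq:px}\\
\Psi_k&=\mu\Psi_\rho+2\nu\big[(r+w)k/x+\alpha w\big].\label{eq:pk}
\end{align}
A best response of the agent satisfies
\begin{equation}\label{eq:foc}
E[\Pi\Psi_k]=E\Psi_\rho=0 .
\end{equation}
If the adversary uses only $x=q$, then \eqref{eq:pk} and \eqref{eq:foc} show that, at a best response,
\begin{equation}\label{eq:zero}
\kappa=0\quad\text{implies}\quad w=0 .
\end{equation}

\begin{lemma}\label{lem:convex}
Let $W\in\mathcal W$, and let $r\mu^2+W(\mu,\nu)$ be strictly convex in $\mu$ for every $\nu$. Then the agent's optimal strategy in the stage game is unique and pure, and the adversary has an extremal optimal strategy.
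\end{lemma}

\begin{proof}
The payoff is strictly convex in $(k,\rho)$. So the agent has exactly one best response to a given optimal strategy of the adversary, and every optimal strategy of the agent is concentrated on it. By \eqref{eq:heat} and \eqref{eq:px}, $\Psi$ is nonincreasing in $x$. The adversary therefore loses nothing, against any action, by replacing $x$ with $q$ and $\pi$ with the lottery on $\pi_\pm$ that has mean $\pi$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Let $W\in\mathcal W$. Consider a saddle point in which the agent plays a pure action with $\kappa\neq0$, at which $\Psi$ is strictly decreasing in $x$ and strictly convex in $\pi$. Put $x=q$, $k_\pm=\kappa\pi_\pm$, $k(t)=k_-+2e\kappa t$, $\ell=(\mu^2+\nu/q)^{1/2}$, and
\[
h_+=\frac1{\ell^2}\int_0^1t\,\Psi_{kk}(k(t))\,dt,\qquad h_-=\frac1{\ell^2}\int_0^1(1-t)\Psi_{kk}(k(t))\,dt,\qquad d=\frac{h_+-h_-}{h_++h_-}.
\]
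Then the adversary's strategy is extremal, $\Psi(k_+)=\Psi(k_-)$, and the probabilities $p_\pm$ of $\pi_\pm$ satisfy
\begin{gather}
\Psi_k(k_\pm)=\pm2e\kappa\ell^2h_\pm,\qquad p_\pm=\frac{(1\mp e)(1\mp d)}{2(1+ed)},\label{eq:p}\\
\kappa\Big(\frac\nu qE[(r+w)\Pi]+e^2\ell^2Eh\Big)=-\alpha\nu Ew,\qquad\text{where } Eh=p_+h_++p_-h_- .\label{eq:kappa}
\end{gather}
\end{lemma}

\begin{proof}
Only $(\pi_\pm,q)$ can be best responses of the adversary. If just one of them were used, \eqref{eq:foc} would make its gain the strict minimizer of $\Psi$. So both are used, and $\Psi(k_+)=\Psi(k_-)$. Integrating $\int_0^1\Psi_k(k(t))dt=0$ by parts gives the formula for $\Psi_k(k_\pm)$. Now $E[\Pi\Psi_k]=0$ reads $p_+\pi_+h_+=p_-\pi_-h_-$. This gives $p_\pm$, and also $E\Psi_k=-2e^2\kappa\ell^2Eh$. Averaging \eqref{eq:pk} gives \eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:struct}}\label{ap:struct}
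Put $\eta=\chi/15$. For $P>0$ let $\mathcal W(P)$ consist of the $W\in\mathcal W$ with $|W''/2-P|\le\eta P$. Write $R(p)=\alpha^2rp/(r+p)$, $H=r+P$, and $\Gamma=q^2e^2(1-e^2)\alpha^2P^2/H$.

\begin{lemma}\label{lem:inv}
Let $W\in\mathcal W(P)$. Then the stage game has a unique saddle point, which has the form stated in Theorem~\ref{th:struct}. If $\Gamma\le\chi\theta/30$, then $TW\in\mathcal W(\theta+R(P))$.
\end{lemma}

In stage $N$ the agent's only optimal action is $(0,0)$, and $W_N=\theta_N(\mu^2+\nu)\in\mathcal W(P_N)$. Since $P_i=\theta_i+R(P_{i+1})$, the lemma gives $W_i\in\mathcal W(P_i)$ for all $i\ge2$, and Theorem~\ref{th:struct} follows.

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Put $\xi=\eta P/H\le\chi/15\le1/15$, $\lH=(1-\xi)H$, and $\uH=(1+\xi)H$. Then $r+W''/2\in[\lH,\uH]$. All claims are invariant under a change of the unit of the state, so in the estimates we take $\nu=1$ at the belief under consideration. Then $\ell^2=EY^2\ge1/q>1$ at $x=q$.

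\emph{Step 1: the saddle point.} Lemma~\ref{lem:convex} applies, and $\kappa\neq0$ by \eqref{eq:zero}, since $w>0$. Lemma~\ref{lem:saddle} then determines the adversary's strategy. As $\Psi_{kk}=E_G[Y^2(2r+W'')]$, we have $h_\pm\in[\lH,\uH]$ and $|d|\le\xi$. The moments $m_1=E\Pi$ and $m_2=E\Pi^2$ satisfy
\[
m_1=\frac{1-e^2}{1+ed},\qquad m_2=(1-ed)m_1,\qquad \Var\Pi=\frac{e^2(1-e^2)(1-d^2)}{(1+ed)^2}\le e^2m_2 .
\]
From $m_1^2\le m_2$ we get $m_1\le16/15$. Also, $(1+ed)Eh$ is the harmonic mean of $h_+$ and $h_-$. With $D=1+qe^2\mu^2$, equation~\eqref{eq:kappa} therefore gives
\begin{equation}\label{eq:kb}
\kappa=-(1+ed)\frac{q\alpha\,Ew}{H^*D}\qquad\text{for some }H^*\in[\lH,\uH].
\end{equation}
Since $|Ew-P|\le P/15$, this and \eqref{eq:p} give \eqref{eq:shape} in the original units. For $B=H\kappa^2e^2(1-e^2)/(1+ed)^2$ we obtain
\begin{equation}\label{eq:B}
BD^2\le(8/7)^2\Gamma,\qquad H\kappa^2\Var\Pi\le B,\qquad H\kappa^2e^2m_1\le\tfrac{16}{15}B .
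\end{equation}

\emph{Step 2: derivatives of the value.} The triple $(\kappa,\rho,p_+)$ solves \eqref{eq:foc} and $\Psi(k_+)=\Psi(k_-)$, and every solution with $p_+\in[0,1]$ is a saddle point. The Jacobian of this system is the positive definite Hessian of $E\Psi$ in $(\kappa,\rho)$, bordered by the gradient of $\Psi(k_+)-\Psi(k_-)$. The first entry of that gradient is $2e\kappa\ell^2h_0\neq0$, where $h_0=\pi_+h_++\pi_-h_-\ge2\lH$. So the Jacobian is invertible and the saddle point is $C^1$ in $\mu$. Being unique, it is also continuous in $(\mu,\nu)$. The saddle inequalities then give $v'=E\Psi_\mu$ and
\begin{equation}\label{eq:vnu}
v_\nu=E\Psi_\nu=E\big[rk^2/q+wq(\alpha+k/q)^2+\alpha^2\lambda^{-1}W_\nu\big].
\end{equation}
By \eqref{eq:kb}, $v_\nu$ is bounded.

Keep $p_\pm$ fixed, move $(\mu,\kappa,\rho)$ along a line with velocity $(1,u,z)$, and let $Q(u,z)$ be half the second derivative of $E\Psi$. With $\dot A=\kappa\Pi+u\Pi Y+z$,
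\begin{equation}\label{eq:Q}
Q(u,z)=E\big[r\dot A^2+\tfrac12W''\,(\alpha+\dot A)^2\big]+uE[\Pi\Psi_\rho].
\end{equation}
Call $(u,z)$ \emph{balanced} if the derivative of $\Psi(k_+)-\Psi(k_-)$ along this line vanishes. Differentiating the system in $\mu$ yields the Lagrange conditions for minimizing the strictly convex quadratic $Q$ over balanced velocities, with the derivative of $p_+$ as multiplier. Substituting them into the derivative of $v'=E\Psi_\mu$ gives
\begin{equation}\label{eq:min}
v''/2=\min\{Q(u,z):(u,z)\text{ balanced}\}.
\end{equation}
In particular $v''$ is continuous. Since $2\Gamma\le\eta\theta$, it remains to prove
\begin{equation}\label{eq:goal}
(1-\eta)R(P)-2\Gamma\le v''/2\le(1+\eta)R(P)+2\Gamma,\qquad v''/2\le v_\nu .
\end{equation}
We shall use the identity
\begin{equation}\label{eq:sq}
r\dot A^2+p(\alpha+\dot A)^2=R(p)+(r+p)\big(\dot A+\alpha p/(r+p)\big)^2 .
\end{equation}

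\emph{Step 3: the lower bound.} Since $E\Psi_\rho=0$ and $|\Psi_{\rho k}|\le2\uH\ell$, we have $|E[\Pi\Psi_\rho]|\le2\uH\ell|\kappa|\Var\Pi$. Given $\Pi$, the variance of $\dot A$ is $u^2\Pi^2/q$. So \eqref{eq:Q} and \eqref{eq:sq} with $p=(1-\eta)P$ give
\[
Q\ge R(p)+\frac{\lH m_2}{q}u^2-2\uH\ell|\kappa u|\Var\Pi\ge R(p)-\frac{\uH^2}{\lH}\kappa^2\Var\Pi\cdot\frac{q\ell^2\Var\Pi}{m_2}.
\]
The last fraction is at most $qe^2\ell^2\le D$. By \eqref{eq:B}, the subtracted term is at most $1.22BD\le2\Gamma$. As $R(p)\ge(1-\eta)R(P)$, the lower bound in \eqref{eq:goal} follows.

\emph{Step 4: the price of balancing.} Fix $z$ and put $\Theta(k)=\Psi_{k\mu}+z\Psi_{k\rho}$. For a function $f$ of $k$ let
\[
\bar f=\int_0^1f(k(t))\,dt,\qquad \D f=\frac{1-d}2f(k_+)+\frac{1+d}2f(k_-)-\bar f .
\]
By \eqref{eq:p}, $E[\Pi\Theta]=m_1(\bar\Theta+\D\Theta)$, and $(u,z)$ is balanced if and only if $\bar\Theta=-u\ell^2h_0$. For this $u$,
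\[
Q(u,z)-Q(0,z)=uE[\Pi\Theta]+\tfrac12u^2E[\Pi^2\Psi_{kk}]\le m_1\big[u\,\D\Theta-u^2\ell^2\big(h_0-(1-ed)\uH\big)\big].
\]
Here $h_0-(1-ed)\uH\ge\frac{164}{225}H$. Maximizing the right side over $u$ and using \eqref{eq:min}, we obtain
\begin{equation}\label{eq:master}
v''/2\le Q(0,z)+0.35\,\frac{m_1(\D\Theta)^2}{H\ell^2}\qquad\text{for every }z .
\end{equation}

To estimate $\D\Theta$, put $j(k)=E_G[Y(W''-2P)]$, so that $|j|\le2\xi H\ell$. Differentiating $\Psi_k=E_G[Y(2rA+W')]$ gives
\[
\Theta=\Theta_0+(\alpha+k+z)j,\qquad \Theta_0=\Psi_\rho+2H\mu(k+z)+2P\alpha\mu,\qquad \partial_k\Theta_0=4H\mu+j .
\]
For $f\in C^1$ we have $\D f=2e\kappa\int_0^1\big(t-\frac{1+d}2\big)f_k(k(t))\,dt$. Hence
\begin{equation}\label{eq:lip}
|\D f|\le\tfrac12(1+d^2)e|\kappa|\sup|f_k|\le0.51\,e|\kappa|\sup|f_k|,
\end{equation}
and $|\D f|=e|\kappa d|$ for $f(k)=k$. It follows that
\begin{equation}\label{eq:t0}
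|\D\Theta_0|\le5.1\,\xi H\ell e|\kappa| .
\end{equation}
Next let $k_0$ lie between $k_-$ and $k_+$. The two endpoint terms of $\D$ give $|k-k_0|$ a weighted sum of at most $(1+\xi)e|\kappa|$, and its mean over the segment is at most $e|\kappa|$. So for constants $c_0$ and $c_1$,
\begin{equation}\label{eq:aff}
\big|\D[(c_0+c_1(k-k_0))j]\big|\le\xi H\ell\big(4|c_0|+4.2\,e|\kappa c_1|\big).
\end{equation}

\emph{Step 5: the upper bound.} Let $p=(1+\eta)P$, so that $r+p=\uH$. Choose $z$ with $\alpha+\kappa m_1+z=\alpha r/\uH$. By \eqref{eq:sq} and \eqref{eq:B},
\[
Q(0,z)\le R(p)+\uH\kappa^2\Var\Pi\le R(p)+\tfrac{16}{15}B .
\]
By \eqref{eq:t0} and \eqref{eq:aff} with $k_0=\kappa m_1$, we have $|\D\Theta|\le\xi H\ell(10e|\kappa|+4|\alpha|r/\uH)$. The last term of \eqref{eq:master} is therefore at most
\[
0.7\,m_1\xi^2H\big(100e^2\kappa^2+16\alpha^2r^2/\uH^2\big)\le0.34B+12\,\xi^2H\alpha^2r/\uH .
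\]
On the other hand, $p\ge15\xi H$ gives
\[
(1+\eta)R(P)-R(p)=\xi p\,\alpha^2r/\uH\ge15\,\xi^2H\alpha^2r/\uH .
\]
Thus $v''/2\le(1+\eta)R(P)+1.41B\le(1+\eta)R(P)+2\Gamma$.

\emph{Step 6: the inequality $v''/2\le v_\nu$.} Put $\tau=(\lambda-1)^{-1/2}$, so that $1/q=1+\tau^2$, and let $X=\tau^2m_1+e^2\ell^2$. By \eqref{eq:vnu}, \eqref{eq:Q}, and \eqref{eq:heat},
\[
v_\nu-Q(0,0)=E\big[\tau^2k^2(r+w)+\alpha^2\lambda^{-1}(W_\nu-w)\big]\ge\lH\tau^2\kappa^2m_2 .
\]
By \eqref{eq:Q} and \eqref{eq:kappa},
\[
Q(0,z)=Q(0,0)-2z\kappa\big(\tau^2E[(r+w)\Pi]+e^2\ell^2Eh\big)+z^2E[r+w].
\]
The minimizer is $z=\kappa(\tau^2\hat\pi+\vartheta e^2\ell^2)$, where $\hat\pi=E[(r+w)\Pi]/E[r+w]\in[\pi_-,\pi_+]$ and $\vartheta=Eh/E[r+w]\le8/7$. It lowers $Q$ by at least $\kappa^2X^2\lH^2/\uH$. For this $z$, therefore,
\begin{equation}\label{eq:margin}
v_\nu-Q(0,z)\ge0.8\,H\kappa^2(X^2+\tau^2m_1).
\end{equation}

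Now write $\alpha+k+z=(\alpha+k/q)-\tau^2(k-\kappa\hat\pi)+\vartheta\kappa e^2\ell^2$. Gaussian integration by parts gives
\[
(\alpha+k/q)\,j=q^{-1/2}E_G\big[(GY-q^{-1/2})(W'(\tilde\mu,\tilde\nu)-2P\tilde\mu)\big].
\]
We have $\partial_k\tilde\mu=Y$ and $E(GY-q^{-1/2})^2=\mu^2+2/q\le2\ell^2$. By the Cauchy--Schwarz inequality, the $k$-derivative of this function is at most $2\sqrt2\,\xi H\ell^2/\sqrt q$ in absolute value. Combining \eqref{eq:lip}--\eqref{eq:aff} and $1+\tau^2\le\ell/\sqrt q$, we get
\[
|\D\Theta|\le\xi H\ell|\kappa|\Big(5.1e+\frac{1.5e\ell}{\sqrt q}+4.2e\tau^2+4\vartheta e^2\ell^2\Big)\le\xi H\ell|\kappa|\Big(\frac{7e\ell}{\sqrt q}+5X\Big).
\]
Since $\chi^2\le\max\{X,\tau\}$, we have $\chi^2X\le X^2+\tau^2$. Also $m_1\tau^2e^2\ell^2\le X^2/4$. Hence
\[
\chi^2m_1e^2\ell^2/q\le\chi^2m_1X+X^2/4\le1.32\,(X^2+\tau^2m_1).
\]
As $\xi\le\chi/15$, the last term of \eqref{eq:master} is at most
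\[
\frac{0.7}{225}\Big(49\cdot1.32+25\cdot\frac{16}{15}\Big)H\kappa^2(X^2+\tau^2m_1)\le0.3\,H\kappa^2(X^2+\tau^2m_1).
\]
Together with \eqref{eq:margin}, this gives $v''/2\le v_\nu$ and completes \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:three}}\label{ap:three}
\begin{proof}
Stages $2$ and $3$ are covered by Theorem~\ref{th:struct}. We study stage $1$, and write $W,P,\gamma,\Gamma$ for $W_2,P_2,\gamma_2,\Gamma_2$ and $r,\alpha,\omega$ for $r_1,\alpha_1,\omega_1$. With $t=e\mu\sqrt{q/\nu}$, the two-stage value of~\cite[Theorem~6]{ldl} is
\[
W(\mu,\nu)=P\mu^2+(P+\gamma)\nu+\theta_3\omega_2^2-\frac{\gamma q(1-e^2)\nu}{1+t^2}.
\]
Therefore
\begin{equation}\label{eq:W2}
\frac{W''}2=P+\Gamma\frac{1-3t^2}{(1+t^2)^3},\qquad W_\nu=P+\gamma-\gamma q(1-e^2)\frac{1+2t^2}{(1+t^2)^2}.
\end{equation}
Both fractions are at most $1$, so $W_\nu-W''/2\ge\gamma\big(1-q(1-e^4)\big)>0$ and $W\in\mathcal W$. The minimum of $W''/2$ is $P-\Gamma/4$, attained only at $t=\pm1$. If $F\le0$, Lemma~\ref{lem:convex} applies and gives (i).

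For (ii), we find a belief at which two different actions would be optimal, and show that they require different strategies of the adversary.

\emph{Step 1: two minima at $\nu=0$.} The payoff extends continuously to $\nu=0$. There it equals $f_\mu(k\mu+\rho)$, where $f_\mu(a)=ra^2+W(\alpha\mu+a,\omega^2)$. Put $b=(r+P)/\Gamma<1/4$ and $t=e\sqrt q(\alpha\mu+a)/\omega$. Up to an additive constant,
\[
f_\mu=\frac{\Gamma\omega^2}{qe^2}\Big(bt^2-\frac1{1+t^2}\Big)-\frac{2r\alpha\mu\omega}{e\sqrt q}\,t .
\]
Let $0<t_1<t_2$ satisfy $t_1t_2=1$ and $t_1+t_2=b^{-1/2}$. Then
\[
bt^2-\frac1{1+t^2}-2\sqrt b\,t+b+1=\frac{b(t-t_1)^2(t-t_2)^2}{1+t^2}.
\]
So there is a $\mu_0\neq0$ for which $f_{\mu_0}$ has exactly two minimizers $a_1,a_2$, corresponding to $t_1,t_2$. At $a_j$ the value of $r+W''/2$ is $H_j=F/(1+t_j^2)>0$. We have $H_1+H_2=F$ and $H_1H_2=bF^2$. With $w_j=H_j-r$, the left side of \eqref{eq:gen} equals $\Gamma w_1w_2(w_1+w_2)$. As a polynomial in $\Gamma$ it is a cubic with leading coefficient $P$, which proves the last sentence of the theorem.

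Take disjoint compact neighborhoods $O_j$ of $a_j$. Changing $\mu$ adds a nonzero multiple of $t$ to $f_\mu$. So on a small compact interval $J$ centered at $\mu_0$, with $0\notin J$, the minimizers of $f_\mu$ lie in the interior of $O_1$ on one side of $\mu_0$, and in the interior of $O_2$ on the other.

\emph{Step 2: two optimal actions.} Suppose that the agent has a pure optimal action for all $\mu\in J$ and $\nu>0$. Such actions minimize $\max_{\pi,x}\Psi$. They stay bounded as $\nu\to0$, by \eqref{eq:coer} at $\pi_+$ and $\pi_-$. Any limit of them, along $\nu\to0$ with $\mu$ convergent, minimizes $\max_\pi f_\mu(\kappa\pi\mu+\rho)$. Since $f_\mu$ has finitely many minimizers, the limit has $\kappa=0$, and its $\rho$ minimizes $f_\mu$.

Let $J_j$ be the set of $\mu\in J$ at which some pure optimal action has $\rho\in O_j$. For small $\nu$, the sets $J_1$ and $J_2$ are closed and nonempty, and they cover $J$. So they have a common point $\mu(\nu)$. As $\nu\to0$, we have $\mu(\nu)\to\mu_0$, and the two optimal actions tend to $(0,a_1)$ and $(0,a_2)$.

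\emph{Step 3: the contradiction.} Fix an optimal strategy of the adversary at $(\mu(\nu),\nu)$. It forms a saddle point with each of the two actions. At the $j$-th action, uniformly in $(\pi,x)$, we have $\Psi_{kk}\to2H_j\mu_0^2>0$ and $w\to w_j\ne0$, and $\Psi_x/\nu$ has a negative limit by \eqref{eq:px}. So for small $\nu$ the adversary uses only $x=q$, we have $\kappa\ne0$ by \eqref{eq:zero}, and Lemma~\ref{lem:saddle} applies. We get $h_\pm\to H_j$, and $\kappa/\nu\to-\alpha w_j/(e^2\mu_0^2H_j)$ by \eqref{eq:kappa}. Integration by parts gives
\[
h_+-h_-=\frac{2e\kappa}{\ell^2}\int_0^1t(1-t)\Psi_{kkk}(k(t))\,dt,
\]
and $\Psi_{kkk}\to\mu_0^3W'''_{(j)}$, where $W'''_{(j)}=W'''(\alpha\mu_0+a_j,\omega^2)$. Hence
\[
\frac d\nu\to-\frac{\alpha}{6e\mu_0}\cdot\frac{w_jW'''_{(j)}}{H_j^2}.
\]
By \eqref{eq:W2}, $W'''_{(j)}/H_j^2$ equals $(t_j-1/t_j)/(t_j+1/t_j)^2$ times a positive factor independent of $j$. These two numbers are nonzero and opposite. But $d$ is determined by the adversary's strategy through \eqref{eq:p}, so it is the same for both actions. This forces $w_1+w_2=0$, contrary to \eqref{eq:gen}.

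Thus at some belief no pure action is optimal, that is, $\min_{\kappa,\rho}\max_{\pi,x}\Psi>v$. Both sides are continuous in the belief, so the inequality holds on an open set.
\end{proof}

\subsection{Proof of Theorem~\ref{th:stat}}\label{ap:stat}
\begin{proof}
By Lemma~\ref{lem:inv}, $T$ maps $\mathcal W(P)$ into itself. By symmetry it preserves evenness in $\mu$. By \eqref{eq:kb} and \eqref{eq:vnu}, $\sup(TW)_\nu\le M_0+(\alpha^2/\lambda)\sup W_\nu$ with $M_0$ independent of $W$. Choose $M\ge P$ with $M_0+\alpha^2M/\lambda\le M$.

Let $\mathcal K$ be the closure, under locally uniform convergence, of the set of even $W\in\mathcal W(P)$ with $W(0,\omega^2)=0$ and $W_\nu\le M$. It is convex and contains $P(\mu^2+\nu-\omega^2)$. The bounds $|W'|\le4P|\mu|$ and $0\le W_\nu\le M$ make it compact, by the Arzel\`a--Ascoli theorem, and give
\begin{equation}\label{eq:growth}
-M\omega^2\le W\le2P\mu^2+M\nu .
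\end{equation}
By \eqref{eq:coer} and \eqref{eq:growth}, the agent's actions can be confined to a ball uniformly over $\mathcal K$ and over compact sets of beliefs. So $T$ is continuous on $\mathcal K$. The map $W\mapsto TW-TW(0,\omega^2)$ sends $\mathcal K$ into itself, and its fixed point satisfies $TW=W+\bar w$ for a constant $\bar w$.

Approximate this $W$ by members of $\mathcal W(P)\cap\mathcal K$ and pass to a limit of their saddle points. At every belief, this gives a saddle point for $W$ that has a pure action and an extremal strategy and satisfies \eqref{eq:shape}. Such saddle points form a locally bounded correspondence with closed graph. A Borel selection defines stationary strategies.

Let $L_i\ge0$ be the expected cost of stage $i$. If the agent follows its strategy, telescoping gives $\sum_{i\le N}L_i\le N\bar w+W(b_1)+M\omega^2$ against every adversary. Now let the adversary follow its strategy, and suppose that $\sum_{i\le N}L_i\le N\bar w$. Then $L_j\le\sqrt N\bar w$ for some $j\in(N-\sqrt N,N]$. Since $L_j\ge\theta E(\mu_j^2+\nu_j)$, \eqref{eq:growth} gives $EW(b_j)=O(\sqrt N)$. Hence
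\[
\sum_{i\le N}L_i\ge(j-1)\bar w+W(b_1)-EW(b_j)\ge N\bar w-O(\sqrt N),
\]
uniformly over the agent's strategies. The two bounds prove the theorem, with value $\bar w$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:vec} and Theorem~\ref{th:exist}(ii)}\label{ap:vec}
\begin{proof}
We first show by induction that $U_i$ is nondecreasing and convex on the positive definite matrices. It is clearly continuous and nonnegative. The map $\Lambda_y$ is nondecreasing, because for every vector $f$
\[
f^\top\Lambda_y(\Sigma)f=(1-q)f^\top\Sigma f+q\min_{t\in\mathbb R}(f-ty)^\top\Sigma(f-ty).
\]
This gives monotonicity. For convexity, index the maximum in \eqref{eq:U} by $h=\Sigma y\ne0$, so that $\Lambda_y(\Sigma)=\Sigma-q\,hh^\top/(h^\top\Sigma^{-1}h)$. For fixed $h$ this is convex in the semidefinite order, because $1/(h^\top\Sigma^{-1}h)=\min\{f^\top\Sigma f:f^\top h=1\}$ is concave in $\Sigma$. Composing with a nondecreasing convex function and maximizing over $h$ preserves convexity.

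Fix a stage, drop its index, and put $\Phi(X)=U_{i+1}(\alpha X\alpha^\top+\Omega)$. For a feasible $\Sigma^+$, write $I-\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}=\sum_jx_ju_ju_j^\top$ with orthonormal $u_j$ and $x_j\in[0,1]$. By \eqref{eq:con}, $1-\sum_jx_j\le\prod_j(1-x_j)\le1-q$, so $\bar x=\sum_jx_j\ge q$. With $y_j=\Sigma^{-1/2}u_j$ we get $\Sigma^+\preceq\sum_j(x_j/\bar x)\Lambda_{y_j}(\Sigma)$. Hence
\begin{equation}\label{eq:r1}
\Phi(\Sigma^+)\le\max_y\Phi(\Lambda_y(\Sigma)).
\end{equation}

Assume \eqref{eq:vec} in stage $i+1$. By completing the square, the payoff of the stage game is the sum of the first three terms of \eqref{eq:vec} and
\begin{equation}\label{eq:pay}
E\big[(A+KS)^\top(\phi+\beta^\top P_{i+1}\beta)(A+KS)\big]+E\Phi(\Sigma^+).
\end{equation}
Babbling makes the first term of \eqref{eq:pay} equal to $\tr(\gamma\Sigma)$. By \eqref{eq:r1}, it keeps \eqref{eq:pay} at most $U_i(\Sigma)$. Conversely, fix a strategy of the adversary and let $\bar\Pi=E\Pi$. Then $\Cov(S,\hat S)=\Sigma\bar\Pi$. By linear least squares, the minimum of the first term over $(\kappa,\rho)$ is
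\begin{equation}\label{eq:ls}
\tr(\gamma\Sigma)-\tr\big(\gamma\Sigma\bar\Pi\Cov(\hat S)^\dagger\bar\Pi\Sigma\big).
\end{equation}
If $\varepsilon'<0<\varepsilon$, strategy \eqref{eq:rank} is feasible and has $\bar\Pi=0$ and $\Sigma^+=\Lambda_y(\Sigma)$. It guarantees $U_i(\Sigma)$, and a Borel choice of $y$ gives an SPE.

For any other interval, fix $t\neq0$ in it and a maximizer $y$. Let $u_1$ be the unit vector along $\Sigma^{1/2}y$, and let $u_2\perp u_1$ be a unit vector. For $M\ge2$ take $\pi=tI$ and
\[
\Delta^{(j)}=t^2\Sigma^{1/2}\Big(\frac{u_ju_j^\top}{\lambda-1}+M^2(I-u_ju_j^\top)\Big)\Sigma^{1/2},
\]
with $j=2$ chosen with probability $1/M$ and $j=1$ otherwise. Both choices are feasible, and $\Cov(\hat S)\succeq E\Delta\succeq t^2M\Sigma$. As $M\to\infty$, \eqref{eq:ls} tends to $\tr(\gamma\Sigma)$, and $\Sigma^+\to\Lambda_y(\Sigma)$ for $j=1$. So the adversary can guarantee $U_i(\Sigma)$ up to any prescribed error. It can do so measurably in $\Sigma$, by taking Borel choices of $y$ and $u_2$ and the least integer $M$ that suffices. Backward induction proves Theorem~\ref{th:vec}, and with it the sufficiency in Theorem~\ref{th:exist}(ii).

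Finally let $\gamma_{N-1}\succ0$. In stage $N-1$ we have $\Phi=0$. In an SPE the adversary must guarantee the value, so the second term of \eqref{eq:ls} vanishes. The columns of $\bar\Pi\Sigma$ lie in the range of $\Cov(\hat S)$, so $\bar\Pi=0$. If $\varepsilon'\varepsilon\ge0$, all feasible gains are semidefinite of the same sign. Then $\Pi=0$ almost surely, which violates \eqref{eq:con}.
\end{proof}

\end{document}
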